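# WHY DOES SHARING STOP HELPING? A ONE-SUBSTITUTION PROOF OF THE DIRECT-OPTIMALITY BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teams built from common agents can be evaluated with shared observations, provided the model linking them is accurate enough. The main theorem of Anonymous (2026) locates the relative model error $\omega_*$ from which separate evaluation is optimal under a fixed Hoeffding certificate. We give a simpler proof at full strength. One substitution turns the certificate into a sum of squares, and both directions are read from that sum without case analysis or calculus. The proof also makes the saving explicit: at relative error $\omega<\omega_*$, one team's sample count can be cut by the fraction $(\omega_*-\omega)^2$. The same formula shows that rounding erases all savings just below the boundary, and gives an exact rule for what a team can borrow from the others.

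## 1 INTRODUCTION

Suppose two teams have nearly equal values. Moving weight from the first team's sample mean to the second's reduces the need to sample the first team, but introduces bias. Anonymous (2026, Theorem 1) determines when such a trade pays, for every finite catalogue and every linear mean model containing constants.

The proof in that paper's Appendix C.7, the only one we know, treats the two directions by separate arguments. The lower bound has three cases, according to whether the target can be reconstructed from other teams and whether its own weight vanishes. The converse perturbs a weight vector and a sample count at two coupled rates, differentiates the confidence radius, and takes a sufficiently small step.

First, we replace both arguments by one identity. After a rescaling, the target's own count appears under the numerator $(1+\text{bias added}-\text{weight moved})^2$. At or above the boundary this numerator is at least one. Below it, a cheaper design can be written down and checked in one line.

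Second, we prove the theorem's clause on integer counts, which the original supports with a remark about rounding.

Third, we show that direct and borrowed precision add exactly. This consequence is not needed for the theorem.

## 2 CATALOGUE, CERTIFICATE, AND COST

The setting is that of Anonymous (2026). A catalogue $\mathcal T$ has $M$ teams, which are both the targets and the available sources. The feature matrix $X$ has one row per team, and its column space contains the constant vector. Team values lie within $\eta\ge0$ of that space in the maximum norm. For half-width $\epsilon$ and failure probability $\delta$, put $\omega=\eta/\epsilon$ and $L=\log(2M/\delta)/(2\epsilon^2)$.

A weight vector $w\in\mathbb R^{\mathcal T}$ *reproduces* target $x$ if $X^\top w=X^\top e_x$. Its entries then sum to one. A design assigns finite counts $n_s=Lq_s\ge0$. It *certifies* $x$ if some reproducing $w$ satisfies

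$$\omega\|e_x-w\|_1+\sqrt{\sum_s w_s^2/q_s}\le1, \tag{1}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. The design is *feasible* if it certifies every target. Its cost is

$$\kappa\,|\{s:n_s>0\}|+c\sum_s n_s,\qquad \kappa\ge0,\quad c>0.$$

*Direct evaluation* uses $w=e_x$ and $q_x=1$ for every $x$, and is feasible.

Call $v$ a *leave-out vector* for $x$ if it reproduces $x$ and $v_x=0$. Define

$$\Lambda_x=\min\{\|v\|_1: v\text{ is a leave-out vector for }x\},\qquad \omega_*=\max_x\frac1{1+\Lambda_x}, \tag{2}$$

with $\min\varnothing=\infty$ and $1/\infty=0$. Since weights sum to one, $\Lambda_x\ge1$ and $\omega_*\le1/2$.

## 3 WHY IS THE BOUNDARY SHARP?

### 3.1 Both directions from one formula

**Theorem 1 (Direct-optimality boundary; Anonymous, 2026).** *With continuous counts, direct evaluation has minimum cost if and only if $\omega\ge\omega_*$. More precisely:*

*(a) If $\omega\ge\omega_*$, each feasible design opens all teams and has $n_x\ge L$ for all $x$. The minimum cost is $M\kappa+cML$ for continuous counts and $M\kappa+cM\lceil L\rceil$ for integer counts.*

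*(b) If $\omega<\omega_*$, some feasible continuous design opens all teams and costs $cL(\omega_*-\omega)^2$ less than direct evaluation.*

The size of the saving in (b) is new. The original statement also cautions that an integer saving may fail to exist; Proposition 3 proves this.

*Proof.* Let $K=\ker X^\top$. The vectors $h\in K$ with $h_x>0$ are the positive multiples of $e_x-v$, with $v$ a leave-out vector for $x$. Since $\|e_x-v\|_1=1+\|v\|_1$, definition (2) says that

$$h_x\le\omega_*\|h\|_1\qquad(x\in\mathcal T,\ h\in K), \tag{3}$$

with equality for some $x$ and some $h\ne0$ whenever $\omega_*>0$.

A reproducing $w$ is nonzero, so (1) requires $b:=1-\omega\|e_x-w\|_1>0$. Substitute $h=(e_x-w)/b$. This is a bijection from reproducing vectors with $b>0$ onto $K$, with inverse given by $b=1/(1+\omega\|h\|_1)$ and $w=e_x-bh$. Condition (1) reads $\sum_s(w_s/b)^2/q_s\le1$. Hence $x$ is certified exactly when some $h\in K$ satisfies

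$$\boxed{\ \frac{(1+\omega\|h\|_1-h_x)^2}{q_x}+\sum_{s\ne x}\frac{h_s^2}{q_s}\le1.\ } \tag{4}$$

(a) If $\omega\ge\omega_*$, the first numerator is at least one by (3). Thus $q_x\ge1$ for every $x$. Direct evaluation attains these bounds, with counts rounded up in the integer problem.

(b) If $\Delta:=\omega_*-\omega>0$, take $x$ and $h$ with equality in (3), scaled so that $\|h\|_1=\Delta$. The first numerator is then $(1-\Delta^2)^2$. Set $q_x=1-\Delta^2>0$ and $q_s=1$ for $s\ne x$. The left side of (4) is at most

$$(1-\Delta^2)+\|h\|_1^2=1.$$

All other targets are certified directly, and the cost falls by $cL\Delta^2$. ∎

### 3.2 Prices and rounding

The proof concerns individual counts, so it also gives Corollary 2 of Anonymous (2026).

**Corollary 2 (Team-specific prices).** *Let team $x$ have opening price $\kappa_x\ge0$ and observation price $c_x>0$. If $\omega\ge\omega_*$, the minimum continuous cost is $\sum_x\kappa_x+L\sum_xc_x$. Otherwise some design that opens all teams is strictly cheaper.*

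Indeed, (a) bounds every count from below, and the design in (b) lowers one count while leaving the others fixed.

**Proposition 3 (No integer saving near the boundary).** *Fix a catalogue with $\omega_*>0$, and let $C=M\kappa+cM\lceil L\rceil$. No feasible integer design costs less than $C$ when*

$$0<\omega_*-\omega<\frac{L+1-\lceil L\rceil}{4\sqrt{LC/c}}. \tag{5}$$

The right side is always positive. A cost bound limits the size of $h$ in (4), so near the boundary no count can fall to $\lceil L\rceil-1$. Appendix A.1 gives the calculation.

## 4 BELOW THE BOUNDARY: HOW MUCH CAN BE BORROWED?

Define the *borrowed precision* of a leave-out vector $v$ by

$$P(v)=\frac{[\,1-\omega(1+\|v\|_1)\,]_+^2}{\sum_s v_s^2/q_s}. \tag{6}$$

This is the reciprocal of its variance factor, discounted by the square of the fraction of the half-width left after paying for bias.

**Proposition 4 (Precisions add).** *A target $x$ with $q_x<1$ is certified if and only if $q_x+P(v)\ge1$ for some leave-out vector $v$ for $x$.*

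Along a ray in $K$, the left side of (4) has the form of the variance of a weighted average of two independent estimates. Inverse-variance weighting minimizes it (Appendix A.2). As an application, we recover equation (14) of Anonymous (2026).

**Corollary 5 (Path sampling curve).** *Let $\mathcal T=\{-1,1\}^4$, with features $1,z_1,\dots,z_4,z_1z_2,z_2z_3,z_3z_4$. The minimum of $\sum_sq_s$ over feasible continuous designs is*

$$\frac{16}{1+[1-4\omega]_+^2}.$$

Proposition 4 gives one linear inequality per target, and the lower bound is their sum (Appendix A.3).

## 5 RELATED WORK

The problem, the threshold, and the theorem are due to Anonymous (2026). Our cheaper design, like theirs, blends direct weights with a leave-out vector. That paper also divides weights by the remaining noise margin, in order to obtain convex planning constraints (its Appendices B.5, B.6, and C.10). This normalization is in the tradition of Charnes & Cooper (1962). Our contribution is to write it in the kernel variable $h$, eliminate the scale, and observe that the resulting formula proves the boundary theorem.

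Inequality (3) identifies $\omega_*$ with the order-one null-space constant of $X^\top$ from compressed sensing. Its coordinatewise expression is known; see Cho & Xu (2013, Section II). The role of minimum-$\ell_1$ representations in sample allocation goes back to Elfving (1952).

Trading worst-case bias against variance is the basis of bias-aware confidence intervals (Donoho, 1994; Armstrong et al., 2020). Lin et al. (2026) study intervals that combine an unbiased and a biased Gaussian estimate, including by precision weighting. Proposition 4 applies that classical weighting to certificate (1). Our proofs invoke no result from these works.

## 6 DISCUSSION

The original case distinctions disappear because the substitution divides only by $b$, which is positive for every weight vector satisfying (1). Formula (4) therefore covers unsampled targets, targets that cannot be reconstructed, and the endpoint $\omega=\omega_*$ together. The derivative disappears because (4) has no square root: the reduction $\Delta^2$ in its first term pays for the remaining sum.

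Like the original theorem, these results concern fixed reproducing estimators under certificate (1). They give no sample lower bound for other confidence procedures. We do not address the source paper's separate results on tensor composition or on path frontiers with positive preparation prices.

## 7 CONCLUSION

Sharing moves weight $h_x$ off a target at a bias price of $\omega\|h\|_1$. Formula (4) shows that the target's continuous count can be reduced exactly when the weight moved can exceed that price. The boundary is therefore the largest ratio $h_x/\|h\|_1$ on the kernel of $X^\top$.

## A PROOFS OF THE CONSEQUENCES

Write $m=h_x-\omega\|h\|_1$, so that the first numerator in (4) is $(1-m)^2$.

### A.1 Integer counts

Put $\Delta=\omega_*-\omega$, and suppose a feasible integer design costs less than $C$. Then $\sum_sq_s\le C/(cL)$. Fix $x$ and take $h\in K$ satisfying (4). The entries of $h$ sum to zero, so Cauchy–Schwarz and (4) give

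$$\|h\|_1\le2\sum_{s\ne x}|h_s|\le2\sqrt{C/(cL)}.$$

By (3), $m\le\Delta\|h\|_1$. Using (4) and then (5),

$$n_x\ge L(1-m)^2\ge L(1-2m)\ge L-4\Delta\sqrt{LC/c}>\lceil L\rceil-1.$$

Every count is therefore at least $\lceil L\rceil$, and the cost is at least $C$. This contradiction proves Proposition 3. ∎

### A.2 Addition of precisions

When $q_x<1$, any solution of (4) has $m>0$, hence $h_x>0$. It therefore has the form $h=t(e_x-v)$, where $t>0$ and $v$ is a leave-out vector. Since $m>0$ and the sum in (4) is finite, $P(v)>0$.

Now fix any leave-out vector $v$ with $P(v)>0$. As $t$ ranges over $(0,\infty)$, so does $m=t[1-\omega(1+\|v\|_1)]$. The left side of (4) equals

$$\frac{(1-m)^2}{q_x}+\frac{m^2}{P(v)}.$$

Its minimum is $1/(q_x+P(v))$, attained at $m=P(v)/(q_x+P(v))$. This also holds for $q_x=0$, where only $m=1$ gives a finite value. Proposition 4 follows. ∎

### A.3 The four-role path

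As in Anonymous (2026), we use the orthogonal projection $\Pi=XX^\top/16$, whose diagonal entries are $1/2$. The matrix $R=2\Pi-I$ is symmetric and orthogonal, has zero diagonal, and satisfies $X^\top R=X^\top$. Thus $Re_x$ is a leave-out vector for $x$ of Euclidean norm one.

At $x=(1,1,1,1)$, its entry at $z\ne x$ is

$$\tfrac18\{(1+z_2)(1+z_3)+z_1(1+z_2)+z_4(1+z_3)\}.$$

Two entries equal $1/2$, eight equal $\pm1/4$, and the rest vanish. Hence $\|Re_x\|_1=3$. The model function

$$f(z)=\tfrac14(1+z_2)(1+z_3)+\tfrac12z_1(1+z_2)+\tfrac12z_4(1+z_3)$$

equals $3$ at $x$ and lies in $[-1,1]$ elsewhere. Every leave-out vector $v$ therefore has $\|v\|_1\ge v^\top f=3$. Coordinate sign changes carry these facts to every target, so $\omega_*=1/4$. Theorem 1 settles $\omega\ge1/4$.

For $\omega<1/4$, put $\theta=(1-4\omega)^2$. Equal counts $q_s=1/(1+\theta)$ give $P(Re_x)=\theta/(1+\theta)$, and are feasible by Proposition 4.

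Conversely, every leave-out vector $v$ for $x$ satisfies $v^\top Re_x=2\Pi_{xx}=1$. Cauchy–Schwarz and $\|v\|_1\ge3$ give $P(v)\le\theta\sum_sR_{xs}^2q_s$. Every feasible design therefore satisfies

$$q_x+\theta\sum_sR_{xs}^2q_s\ge1\qquad(x\in\mathcal T),$$

by Proposition 4 when $q_x<1$, and trivially otherwise. The columns of $R$ are unit vectors, so summing over $x$ gives $(1+\theta)\sum_sq_s\ge16$. This proves Corollary 5. ∎
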